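\documentclass[twoside,12pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=blue,citecolor=blue]{hyperref}

\newcommand{\dN}{\mathbb{N}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\veps}{\varepsilon}
\newcommand{\cvl}{\underset{n\rightarrow+\infty}{\overset{\mathcal{L}}{\longrightarrow}}}
\newcommand{\cvp}{\underset{n\rightarrow+\infty}{\overset{\dP}{\longrightarrow}}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}

\begin{document}

\title{An exchange argument for the Gaussian limit of the\\ self-normalized Ewens-Pitman process}
\author{Claude}
\date{Autonomous unpublished manuscript}
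\maketitle

\begin{abstract}
Let $K_n$ be the number of blocks in an Ewens-Pitman partition of $\{1,\ldots,n\}$ with parameters $\alpha\in]0,1[$ and $\theta>-\alpha$, and let $P_{r,n}$ be the proportion of these blocks that have size $r$. Bercu and Favaro showed that $\sqrt{K_n}((P_{1,n},P_{2,n},\ldots)-p_\alpha)$ has a Gaussian limit in $\ell^2$, where $p_\alpha$ is the Sibuya distribution. We give a short and elementary proof of their theorem. We exchange almost all the block sizes with the terms of an independent Sibuya sample, and let one large block make up the difference. This changes the law of the block sizes by $o(1)$ in total variation, and so reduces the theorem, directly in $\ell^2$, to the central limit theorem for independent and identically distributed vectors.
\end{abstract}

\noindent{\small\textbf{\textit{Keywords:}} central limit theorem; coupling; Ewens-Pitman model; Sibuya distribution; size-biased block}

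\section{Introduction}

The two-parameter family of random partitions of \citet{Pit95}, which contains the sampling formula of \citet{Ewe72}, is known as the Ewens-Pitman model. Given a random partition $\Pi_n$ of $[n]=\{1,\ldots,n\}$, write $K_n$ for its number of blocks and $K_{r,n}$ for the number of those with exactly $r$ elements. Throughout the paper, $\alpha\in]0,1[$ and $\theta>-\alpha$ are fixed, $\dN=\{1,2,\ldots\}$, and $(a)^{(j)}=a(a+1)\cdots(a+j-1)$ with $(a)^{(0)}=1$. The model is built on the Sibuya distribution $p_\alpha=(p_\alpha(1),p_\alpha(2),\ldots)$, which is the law on $\dN$ with generating function $1-(1-z)^\alpha$. Its weights satisfy
\begin{equation}\label{Sibuya}
p_\alpha(r)=\frac{\alpha(1-\alpha)^{(r-1)}}{r!}
\qquad\text{and}\qquad
\lim_{r\rightarrow+\infty}r^{1+\alpha}p_\alpha(r)=\frac{\alpha}{\Gamma(1-\alpha)}.
\end{equation}
Under the Ewens-Pitman model, for nonnegative integers $k_1,\ldots,k_n$ such that $\sum_r rk_r=n$ and $\sum_r k_r=k$,
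\begin{equation}\label{EP}
\dP(K_{1,n}=k_1,\ldots,K_{n,n}=k_n)
=\frac{n!}{\alpha}\,\frac{(\theta/\alpha+1)^{(k-1)}}{(\theta+1)^{(n-1)}}
\prod_{r=1}^n\frac{p_\alpha(r)^{k_r}}{k_r!}.
\end{equation}

The first-order behavior of the counts is classical \citep[Chapter 3]{Pit06}. When the partitions are generated by the Chinese restaurant process, there is a positive and finite random variable $S_{\alpha,\theta}$, the $\alpha$-diversity, such that for every $r\geq1$,
\begin{equation}\label{LLN}
\lim_{n\rightarrow+\infty}\frac{K_n}{n^\alpha}=S_{\alpha,\theta}
\qquad\text{and}\qquad
\lim_{n\rightarrow+\infty}\frac{K_{r,n}}{n^\alpha}=p_\alpha(r)S_{\alpha,\theta}
\qquad\text{a.s.}
\end{equation}
Gaussian fluctuations around these limits were obtained with martingales by \citet{BF24}. They were extended to functional limit theorems, by way of Karlin's infinite urn scheme, in \citet{Wan26} for $K_n$ and in \citet[Theorem 1.4]{GW26} for all the $K_{r,n}$ jointly, in the product topology with respect to $r$.

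\begin{remark}
For the counts $K_{r,n}$ with $r$ growing with $n$, see \citet{BKW24}, \citet{GW26} and, for more general Gibbs partitions, \citet{Stu22}.
\end{remark}

\subsection{Main result}

The self-normalized Ewens-Pitman process is the sequence of proportions $P_{r,n}=K_{r,n}/K_n$, $r\geq1$. By \eqref{LLN}, its almost sure limit is $p_\alpha$. \citet{MS23} proved that finitely many of these proportions are asymptotically normal conditionally on $K_n$. A quicker derivation is given in \citet{MS26}, from a formula that expresses the conditional moment generating function through local probabilities of sums of triangular arrays. For the entire sequence, the following theorem is the main result of \citet{BF26}. Our purpose is to give a simpler proof of it.

\begin{thm}[Bercu and Favaro]\label{T-MAIN}
For all $\alpha\in]0,1[$ and $\theta>-\alpha$,
\begin{equation}\label{MAIN}
\sqrt{K_n}\big((P_{1,n},P_{2,n},\ldots)-p_\alpha\big)\cvl\cG(\Gamma_\alpha)
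\qquad\text{in }\ell^2,
\end{equation}
where $\cG(\Gamma_\alpha)$ is the centered Gaussian element of $\ell^2$ with covariance $\Gamma_\alpha=\mathrm{diag}(p_\alpha)-p_\alpha p_\alpha^T$.
\end{thm}

The original proof builds a martingale for each $r$, evaluates the joint quadratic variations, and applies a multi-dimensional martingale central limit theorem. It then identifies $\Gamma_\alpha$ through a bivariate generating function, and treats tightness in $\ell^2$ by moment expansions.

None of these steps is needed here, nor is any local limit theorem or Poissonization. The matrix $\Gamma_\alpha$ is the covariance that one would get if the block sizes were independent Sibuya variables. We show that, up to an error $o(1)$ in total variation, the list of block sizes agrees with such an independent sample in all but $3\log n$ of its $K_n$ entries. So few entries are invisible at the scale $\sqrt{K_n}$. The proof uses only formula \eqref{EP} and the central limit theorem for independent and identically distributed (i.i.d.) vectors.

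Several earlier ideas lie behind the argument. The product form \eqref{LAWX} below is a size-biased version of Kolchin's representation of Gibbs partitions \citep[Theorem 1.2]{Pit06}, which also underlies the work of Maller and Shemehsavar. For $\theta=0$ it is, up to reversal, the renewal composition of \citet{Pit97}; see also \citet[Section 8.3]{GP05}. That one large summand can absorb a constraint on a heavy-tailed sum, leaving the others nearly independent in total variation, is known from \citet{AL11}. They work in a large deviation regime with a single giant summand, whereas here several blocks have size of order $n$. Separating the large blocks from the rest is also how \citet{Wan26} decouples the $\alpha$-diversity from the fluctuations. Finally, comparing a law with its image under an involution is a familiar device from the Metropolis-Hastings algorithm. Our contribution is the exchange of Section \ref{Sub-EX} and the resulting proof of \eqref{MAIN}.

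\subsection{Estimation of the parameter $\alpha$}

As $p_\alpha(1)=\alpha$, the proportion of singletons $\widehat{\alpha}_n=P_{1,n}$ is a natural estimator of $\alpha$. Reading off the first coordinate in \eqref{MAIN}, we recover the statement on which \citet{BF26} base their confidence interval.

\begin{cor}[Bercu and Favaro]
For all $\alpha\in]0,1[$ and $\theta>-\alpha$,
\[
\sqrt{K_n}(\widehat{\alpha}_n-\alpha)\cvl\mathcal{N}(0,\alpha(1-\alpha)).
\]
\end{cor}

\subsection{Organization of the paper}

We prove Theorem \ref{T-MAIN} in Section \ref{sec2}, and comment on the scope of the method in Section \ref{sec3}. To keep the proof self-contained, Appendix \ref{appa} derives from \eqref{EP} the two classical orders of magnitude that we use. The letter $C$ denotes finite constants that do not depend on $n$ and may change from line to line.

\section{Proof of Theorem \ref{T-MAIN}}\label{sec2}

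We first arrange the block sizes in a list whose law has a product form. We then exchange most entries of this list with independent ones, and conclude with the i.i.d. central limit theorem.

\subsection{The list of block sizes}

Choose an element of $[n]$ uniformly at random, independently of $\Pi_n$. Put its block first, and the other blocks after it in uniformly random order. Let $X=(X_1,\ldots,X_{K_n})$ be the resulting list of sizes, whose dependence on $n$ is left implicit. It belongs to the set $\cC_n$ of finite lists of positive integers with sum $n$.

\begin{lem}\label{L-LIST}
For every $x=(x_1,\ldots,x_k)\in\cC_n$,
\begin{equation}\label{LAWX}
\dP(X=x)=c_{n,k}\,x_1\prod_{i=1}^kp_\alpha(x_i),
\qquad\text{where}\qquad
c_{n,k}=\frac{(n-1)!}{\alpha\,(k-1)!}\,\frac{(\theta/\alpha+1)^{(k-1)}}{(\theta+1)^{(n-1)}}.
\end{equation}
Moreover,
\begin{equation}\label{ORDERS}
\text{the sequences}\quad\frac{K_n}{n^\alpha},\quad\frac{n^\alpha}{K_n}\quad\text{and}\quad\frac{n}{X_1}\quad\text{are bounded in probability.}
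\end{equation}
\end{lem}

\begin{proof}
Let $k_r$ be the number of entries of $x$ equal to $r$. For a partition with counts $(k_1,\ldots,k_n)$, exactly $\prod_rk_r!$ orderings of the blocks produce the list $x$, and each is selected with probability $x_1/(n(k-1)!)$. Multiplying by \eqref{EP} gives \eqref{LAWX}. Assertion \eqref{ORDERS} is a weak form of the classical convergence of $K_n/n^\alpha$ and $X_1/n$ to positive limits in distribution \citep[Theorems 3.8 and 3.2]{Pit06}. A direct proof from \eqref{LAWX} is given in Appendix \ref{appa}.
\end{proof}

\subsection{The exchange construction}\label{Sub-EX}

Let $Y_1,Y_2,\ldots$ be i.i.d. with law $p_\alpha$ and independent of $X$, and put $Y=(Y_1,\ldots,Y_{K_n})$. The pair $(X,Y)$ takes its values in the countable set $\Omega_n$ of pairs $(x,y)$ of lists of positive integers with a common length $k$ and with $x\in\cC_n$. By \eqref{LAWX}, its law is
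\begin{equation}\label{LAWXY}
\pi(x,y)=c_{n,k}\,x_1\prod_{i=1}^kp_\alpha(x_i)p_\alpha(y_i).
\end{equation}
Fix a threshold $m=m_n\in[1,n]$ such that $m/n\rightarrow0$. For $(x,y)\in\Omega_n$, let
\[
I(x,y)=\{2\leq i\leq k\ :\ \max(x_i,y_i)\leq m\}
\qquad\text{and}\qquad
\delta(x,y)=\sum_{i\in I(x,y)}(x_i-y_i).
\]
Define a map $T:\Omega_n\rightarrow\Omega_n$ by the following rule.
\begin{quote}
\emph{If $x_1+\delta(x,y)>0$, exchange $x_i$ and $y_i$ for every $i\in I(x,y)$, and replace $x_1$ by $x_1+\delta(x,y)$. Otherwise, leave $(x,y)$ unchanged.}
\end{quote}
The correction to $x_1$ keeps the sum of the first list equal to $n$. When the exchange takes place, it preserves $I$ and changes the sign of $\delta$. Since $(x_1+\delta)-\delta=x_1>0$, a second application of $T$ performs the exchange again and restores $(x,y)$. Hence $T$ is an involution. We write
\[
(X',Y')=T(X,Y)
\qquad\text{and}\qquad
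D_n=\#\{1\leq i\leq K_n\ :\ X'_i\neq Y_i\}.
\]
The next lemma says that $X'$ has almost the same law as $X$, and almost the same entries as $Y$.

\begin{lem}\label{L-KEY}
The total variation distance between the laws of $X$ and $X'$ tends to zero, and
\begin{equation}\label{FEW}
\lim_{n\rightarrow+\infty}\dP(D_n\leq3n/m)=1.
\end{equation}
\end{lem}

\begin{proof}
We first check that the correction is small compared with $X_1$. We have $|\delta(X,Y)|\leq A_n+B_n$, where
\[
A_n=\sum_{i=1}^{K_n}X_i\,\rI_{\{X_i\leq m\}}
\qquad\text{and}\qquad
B_n=\sum_{i=1}^{K_n}\min(Y_i,m).
\]
The variable $A_n$ counts the elements of $[n]$ whose block has size at most $m$, and $X_1$ is the block size of a uniformly chosen element. In addition, by \eqref{Sibuya},
\[
\E[\min(Y_1,m)]\leq C\sum_{r\leq m}r^{-\alpha}+Cm\sum_{r>m}r^{-1-\alpha}\leq Cm^{1-\alpha}.
\]
Consequently,
\[
\E\Big[\frac{A_n}{n}\Big]=\dP(X_1\leq m)
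\qquad\text{and}\qquad
\E\Big[\frac{B_n}{n}\,\Big|\,K_n\Big]\leq C\,\frac{K_n}{n^\alpha}\Big(\frac{m}{n}\Big)^{1-\alpha}.
\]
As $m/n\rightarrow0$, Markov's inequality and \eqref{ORDERS} yield
\begin{equation}\label{SMALL}
\frac{A_n+B_n}{n}\cvp0,
\qquad\text{and therefore}\qquad
\frac{|\delta(X,Y)|}{X_1}\leq\frac{A_n+B_n}{n}\cdot\frac{n}{X_1}\cvp0.
\end{equation}
In particular, the exchange takes place with probability tending to one, and $X_1'/X_1\rightarrow1$ in probability.

We now compare the laws. Exchanging $x_i$ with $y_i$ does not alter the factor $p_\alpha(x_i)p_\alpha(y_i)$ in \eqref{LAWXY}, and $T$ does not alter $k$. Thus
\[
R_n:=\frac{\pi(X',Y')}{\pi(X,Y)}=\frac{X_1'\,p_\alpha(X_1')}{X_1\,p_\alpha(X_1)}\cvp1,
\]
because $X_1\rightarrow+\infty$ and $X_1'/X_1\rightarrow1$ in probability, while $rp_\alpha(r)\sim\alpha r^{-\alpha}/\Gamma(1-\alpha)$. Since $T$ is an involution, $(X',Y')$ takes the value $\omega\in\Omega_n$ with probability $\pi(T\omega)$. The total variation distance between the laws of $(X,Y)$ and $(X',Y')$ is therefore
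\[
\sum_{\omega\in\Omega_n}\big(\pi(\omega)-\pi(T\omega)\big)^+=\E\big[(1-R_n)^+\big],
\]
which tends to zero by bounded convergence. This proves the first assertion.

Finally, when the exchange takes place, $X_i'=Y_i$ unless $i=1$, or $X_i>m$, or $Y_i>m$. At most $n/m$ indices satisfy $X_i>m$, because the $X_i$ add up to $n$. At most $B_n/m$ indices $i\leq K_n$ satisfy $Y_i>m$, because each contributes $m$ to $B_n$. On this event we thus have $D_n\leq1+(n+B_n)/m$, and \eqref{FEW} follows from \eqref{SMALL}.
\end{proof}

\subsection{The central limit theorem in $\ell^2$}\label{Sub-CLT}

Let $(e_r)_{r\geq1}$ be the canonical basis of $\ell^2$. For a list $x=(x_1,\ldots,x_k)$ of positive integers, put
\[
Q(x)=\frac{1}{\sqrt{k}}\sum_{i=1}^k(e_{x_i}-p_\alpha)\in\ell^2.
\]
The left-hand side of \eqref{MAIN} is exactly $Q(X)$.

We recall the classical central limit theorem in a separable Hilbert space \citep[Chapter 10]{LT91}: if $\xi_1,\xi_2,\ldots$ are i.i.d. and centered with $\E[\|\xi_1\|^2]<\infty$, then $(\xi_1+\cdots+\xi_k)/\sqrt{k}$ converges in distribution to the centered Gaussian element that has the covariance of $\xi_1$. The vectors $\xi_i=e_{Y_i}-p_\alpha$ are i.i.d., centered and bounded, with covariance
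\[
\E[e_{Y_1}e_{Y_1}^T]-p_\alpha p_\alpha^T=\mathrm{diag}(p_\alpha)-p_\alpha p_\alpha^T=\Gamma_\alpha.
\]
Hence $Q(Y_1,\ldots,Y_k)$ converges in distribution in $\ell^2$ to $\cG(\Gamma_\alpha)$ as $k\rightarrow+\infty$. (In this special case, the theorem amounts to the multinomial central limit theorem, since the coordinates of index $r>d$ have total mean square at most $\sum_{r>d}p_\alpha(r)$ for every $k$.)

\begin{proof}[Proof of Theorem \ref{T-MAIN}]
The index $K_n$ is independent of $(Y_i)_{i\geq1}$, and tends to infinity in probability by \eqref{ORDERS}. Conditioning on $K_n$, we obtain
\[
Q(Y)\cvl\cG(\Gamma_\alpha)\qquad\text{in }\ell^2.
\]
Take $m=n/\log n$ for $n\geq3$. By \eqref{FEW}, $D_n\leq3\log n$ with probability tending to one. Since $n^\alpha/K_n$ is bounded in probability,
\[
\|Q(X')-Q(Y)\|_{\ell^2}\leq\frac{\sqrt{2}\,D_n}{\sqrt{K_n}}\cvp0.
\]
By Slutsky's lemma, $Q(X')$ also converges in distribution in $\ell^2$ to $\cG(\Gamma_\alpha)$. So does $Q(X)$, because by Lemma \ref{L-KEY} the total variation distance between the laws of $Q(X)$ and $Q(X')$ tends to zero.
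\end{proof}

\section{Conclusion}\label{sec3}

The multinomial covariance in Theorem \ref{T-MAIN} has a simple cause. Given their number, the block sizes interact only through their sum, and a block of size of order $n$ can absorb a change of size $o(n)$ in that sum at no asymptotic cost.

Two extensions require no further work. First, $T$ leaves $K_n$ unchanged, so $K_n/n^\alpha$ can be carried along as an extra coordinate throughout Section \ref{Sub-CLT}. Together with \eqref{LLN}, this shows that $(K_n/n^\alpha,Q(X))$ converges in distribution to $(S_{\alpha,\theta},\cG(\Gamma_\alpha))$, with independent components. Second, the value of $c_{n,k}$ plays no role once \eqref{ORDERS} is known. Theorem \ref{T-MAIN} therefore holds for every sequence of Gibbs partitions that satisfies \eqref{ORDERS} and whose law is obtained from \eqref{EP} by replacing the prefactor with another function of $(n,k)$.

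\citet{BF26} also ask for Berry-Esseen bounds and large deviation principles. The errors in Lemma \ref{L-KEY} are explicit expectations and counts, so the exchange may be useful for the first question, although we have not tried to obtain sharp rates. It gives no information on exponentially rare events, and the second question calls for other tools.

\appendix
\numberwithin{equation}{section}
\section{Two orders of magnitude}\label{appa}

We prove \eqref{ORDERS} using only \eqref{LAWX}. For $a>-1$ and $j\in\dN$, let $g_a(j)=(a+1)^{(j-1)}/(j-1)!$. These numbers are positive and $g_a(j)\sim j^a/\Gamma(a+1)$, so that $g_a(j)/j^a$ stays between two positive constants depending only on $a$. Since $rp_\alpha(r)=\alpha g_{-\alpha}(r)$, formula \eqref{LAWX} reads
\begin{equation}\label{LAWG}
\dP_\theta(X=x)=\frac{g_{\theta/\alpha}(k)}{g_\theta(n)}\,g_{-\alpha}(x_1)\prod_{i=2}^kp_\alpha(x_i),
\end{equation}
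where the subscript displays the parameter $\theta$.

\subsection{The number of blocks}

\begin{lem}
For every real $q>-1-\theta/\alpha$, we have $\sup_{n\geq1}\E[(K_n/n^\alpha)^q]<+\infty$.
\end{lem}

\begin{proof}
The parameter $\theta'=\theta+\alpha q$ satisfies $\theta'>-\alpha$. Up to factors bounded above and below, the fraction in \eqref{LAWG} is $(k/n^\alpha)^{\theta/\alpha}$, and the rest of \eqref{LAWG} does not depend on $\theta$. Hence, for all $n$ and all $x=(x_1,\ldots,x_k)\in\cC_n$,
\[
\Big(\frac{k}{n^\alpha}\Big)^q\,\dP_\theta(X=x)\leq C\,\dP_{\theta'}(X=x),
\]
with $C$ depending only on $\alpha$, $\theta$ and $q$. It remains to sum over $x\in\cC_n$.
\end{proof}

As $1+\theta/\alpha>0$, both positive and negative values of $q$ are allowed. By Markov's inequality, $K_n/n^\alpha$ and $n^\alpha/K_n$ are bounded in probability.

\subsection{The size of the first block}

\begin{lem}
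There is a constant $C$, depending only on $\alpha$ and $\theta$, such that $\dP(X_1\leq\veps n)\leq C\veps^{1-\alpha}$ for all $n\geq1$ and $\veps\in]0,1/2]$.
\end{lem}

\begin{proof}
Let $G(z)=1-(1-z)^\alpha$ be the generating function of $p_\alpha$. The binomial series $\sum_{j\geq1}g_a(j)z^{j-1}=(1-z)^{-a-1}$, used twice, gives for $0\leq z<1$,
\[
\sum_{k\geq1}g_{\theta/\alpha}(k)\,G(z)^{k-1}=(1-z)^{-\theta-\alpha}=\sum_{j\geq1}g_{\theta+\alpha-1}(j)\,z^{j-1}.
\]
Summing \eqref{LAWG} over the lists with $x_1=r$ amounts to extracting the coefficient of $z^{n-r}$ on the left-hand side. We find the familiar beta-binomial law
\[
\dP(X_1=r)=\frac{g_{-\alpha}(r)\,g_{\theta+\alpha-1}(n-r+1)}{g_\theta(n)},\qquad1\leq r\leq n.
\]
For $r\leq n/2$, this is at most $Cr^{-\alpha}n^{\alpha-1}$. The lemma follows by summing over $r\leq\veps n$.
\end{proof}

Thus $n/X_1$ is bounded in probability, which completes the proof of \eqref{ORDERS}.

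\end{document}
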